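\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sumpm}{\sum\nolimits^{\pm}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An inverse problem for heavy-tailed random matrices]{On an inverse spectral problem for large heavy-tailed random matrices with dependent rows and columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

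\begin{abstract}
Let $\hat X$ be a large matrix with proportional dimensions, obtained by passing iid noise with tail index $\alpha\in(0,2)$ through two invertible, suitably summable linear filters, one for each index. We ask whether the limiting spectral distribution of $\hat X\hat X^\T$ reveals the filters. If $\alpha<1$ is irrational, we show that it determines both autocorrelation functions up to explicit trivial symmetries. Any two given inequivalent models are distinguished for almost every $\alpha\in(0,2)$. For asymptotically square matrices, all inequivalent ARMA models are distinguished once $\alpha$ avoids a fixed countable set. For noise with finite variance such an identification is impossible.
\end{abstract}
\maketitle

\section{Introduction and main result}

The eigenvalues of a large sample covariance matrix are a drastic summary of the data, and one would like to know how much of the dependence structure survives in them. We study this question for the ensemble of Pfaffel \cite{Pfaffel}, in which $\hat X\in\R^{p\times n}$ has the entries
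\begin{equation}\label{model}
\hat X_{it}=\sum_{j\in\Z}\sum_{k\in\Z}c_j\theta_kZ_{i-k,t-j}.
\end{equation}
Here the $Z_{it}$ are iid and regularly varying with index $\alpha\in(0,2)$, with norming constants $a_n$ such that
\begin{equation}\label{tail}
nP(|Z_{11}|>a_nx)\to x^{-\alpha},\qquad x>0.
\end{equation}
The real sequences $\theta$ and $c$, which we call \emph{filters}, satisfy
\begin{equation}\label{summable}
\sum_k\big(|\theta_k|^\delta+|c_k|^\delta\big)<\infty\quad\text{for some }0<\delta<\min\{\alpha,1\}.
\end{equation}
All filters in this paper are \emph{invertible}, that is,
\begin{equation}\label{invertible}
f_\theta(\omega)=\Big|\sum_k\theta_ke^{ik\omega}\Big|^2>0\quad\text{for all }\omega\in\R,
\end{equation}
and likewise for $c$. We let $p/n\to\gamma\in(0,\infty)$. The empirical spectral distribution of $a_n^{-2}\hat X\hat X^\T$ then converges to a deterministic law $\mu_{\theta,c}$, see Proposition \ref{factor}. Our question is whether $\mu_{\theta,c}$ determines $f_\theta$ and $f_c$.

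The known results in neighbouring situations are negative. The bounds of \cite{Pfaffel} for the spectral norm were sharpened to limit theorems by Davis, Mikosch and Pfaffel \cite{DMP} and Davis et al.\ \cite{DHMX}; see also Basrak et al.\ \cite{BCHJ}. For the model \eqref{model}, the joint limit law of the largest eigenvalues involves the filters only through the number $\|\theta\|\|c\|$, where $\|\cdot\|$ is the Euclidean norm. Heiny and Mikosch \cite{HM} obtain more information, but from eigenvectors. If the noise has finite variance, the limiting spectral distribution was found by Hachem et al.\ \cite{HLN} and Banna et al.\ \cite{BMP}. It depends only on the distributions of $f_\theta$ and $f_c$ under Lebesgue measure, so it does not notice any rearrangement of the frequencies.

For independent entries with infinite variance, the limiting spectral distribution is due to Ben Arous and Guionnet \cite{BAG} and Belinschi et al.\ \cite{BDG}. The work closest to our question is that of Male \cite{Male}. He proved that limits exist when heavy-tailed matrices are combined with deterministic ones, and that they depend on more than the spectra of the latter. We show that in the model \eqref{model} this additional information can be complete.

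Some changes of a filter are invisible for trivial reasons. One can spread the filter over the multiples of an integer, which splits $\hat X$ into interlaced independent blocks. One can also replace $\theta_k$ by $(-1)^k\theta_k$. We therefore write $f_\theta(\omega)=\|\theta\|^2f_\theta^*(k\omega)$ with $k\in\N$ as large as possible, and put $f^*_\theta=1$ if $f_\theta$ is constant. We define
\[
\theta\sim\tilde\theta\quad\text{if}\quad f^*_{\tilde\theta}=f^*_\theta\quad\text{or}\quad f^*_{\tilde\theta}=f^*_\theta(\cdot+\pi).
\]
Thus $\theta\sim\tilde\theta$ says that the autocorrelation functions agree up to these two operations. Two models $(\theta,c)$ and $(\tilde\theta,\tilde c)$ are \emph{equivalent} if
\[
\|\theta\|\|c\|=\|\tilde\theta\|\|\tilde c\|,\qquad\theta\sim\tilde\theta,\qquad c\sim\tilde c,
\]
where for $\gamma=1$ we allow $\tilde\theta$ and $\tilde c$ to be interchanged.

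\begin{theorem}\label{main}
Let $\alpha\in(0,2)$ and $\gamma\in(0,\infty)$, and consider two models $(\theta,c)$ and $(\tilde\theta,\tilde c)$ satisfying \eqref{model}--\eqref{invertible}. If they are equivalent, then $\mu_{\theta,c}=\mu_{\tilde\theta,\tilde c}$. Conversely, $\mu_{\theta,c}=\mu_{\tilde\theta,\tilde c}$ implies that they are equivalent in each of the following cases.
\begin{enumerate}[\upshape(a)]
\item The index $\alpha$ is irrational and smaller than one.
\item The index $\alpha$ lies outside a Lebesgue null set which depends only on the four filters.
\item The index $\alpha$ lies outside a fixed countable set $\mathcal E$, the four filters are of ARMA type (the functions \eqref{invertible} are rational in $e^{i\omega}$), and at least one of the conditions $\gamma=1$, $\theta\sim\tilde\theta$, $c\sim\tilde c$ holds.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
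\begin{enumerate}
\item In case (a) a single law on the half line determines two functions. No parametric form or genericity of the filters is required. In case (c) the orders and the real coefficients of the ARMA filters are arbitrary.
\item Fix $0<\vartheta<1$. For $0<b<1$ define an ARMA filter by
\begin{equation}\label{example}
\sum_k\theta_k\zeta^k=\frac1{1-\vartheta\phi_b(\zeta)},\qquad\phi_b(\zeta)=\zeta\,\frac{\zeta-b}{1-b\zeta}.
\end{equation}
Since $\phi_b$ preserves Lebesgue measure on the unit circle, $f_\theta$ has the same distribution as for the AR(1) filter $(\vartheta^k)_{k\ge0}$. Hence neither the limit law of the largest eigenvalues nor the finite variance limit depends on $b$. Yet these filters are pairwise inequivalent, because the first Fourier coefficient of $1/f_\theta$ equals $\vartheta b$.
\item We do not know whether the converse holds for every $\alpha\in(0,2)$. In particular, the theorem does not settle any specified rational $\alpha$ or any specified $\alpha\ge1$. Filters violating \eqref{invertible} are not treated.
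\end{enumerate}
\end{remark}

For the facts on regular variation used below we refer to Resnick \cite{Resnick}. The letter $C$ denotes constants that may change from line to line.

\section{Dependence between the rows only}

We first explain the mechanism when the columns are independent and only $\theta$ is unknown. Along the way we set up the tools for the general case. Put
\[
\beta=\alpha/2,\qquad z=2/\alpha,\qquad\kappa=\pi/\sin(\pi\beta).
\]
Let $H_\theta=\sum_k\theta_k\Pi^k$, where $\Pi$ is the cyclic shift of $\R^p$. Let $D$ be diagonal with iid positive stable entries, $Ee^{-sD_1}=\exp(-\Gamma(1-\beta)s^\beta)$. The matrix $H_\theta DH_\theta^\T$ is a stable version of the one used in \cite{Pfaffel} to approximate $\hat X\hat X^\T$. Its spectral distribution has infinite mean, so we work with negative moments.

For an even sequence $g\in\ell^1(\Z)$ and a sequence $m=(m_1,m_2,\ldots)$, with $m_0=1$, define
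\begin{equation}\label{walks}
M_k(g;m)=\sum_{i_1=0,\ i_2,\ldots,i_k\in\Z}g_{i_1-i_2}g_{i_2-i_3}\cdots g_{i_k-i_1}\prod_{i\in\Z}m_{d(i)},\qquad d(i)=\#\{s:i_s=i\}.
\end{equation}
This is a sum over closed walks modulo translation, in which a site visited $d$ times has weight $m_d$. By Wiener's lemma, $1/f_\theta$ has summable Fourier coefficients. Normalized so that $g_0=1$, they form the \emph{inverse autocorrelation function} $g$ of $\theta$. It is positive definite, so $|g_k|\le1$. Finally, put
\begin{equation}\label{md}
m_d(z)=\frac{\Gamma(1+dz)}{d!\,\Gamma(1+z)^d}.
\end{equation}

\begin{lemma}\label{nu}
The expected spectral distribution of $H_\theta DH_\theta^\T$ converges weakly to a law $\nu_\theta$ on $(0,\infty)$. If $\theta\sim\tilde\theta$ and $\|\theta\|=\|\tilde\theta\|$, then $\nu_\theta=\nu_{\tilde\theta}$. Moreover, $b_\theta=\int\lambda^{-1}\nu_\theta(d\lambda)$ is finite, and the inverse autocorrelation function $g$ satisfies
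\begin{equation}\label{negmom}
\int(b_\theta\lambda)^{-k}\,\nu_\theta(d\lambda)=M_k(g;m(z)),\qquad k\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho\in\ell^1$ be even, and let $V$ be diagonal with iid entries having finite moments $m$. By dominated convergence,
\begin{equation}\label{trace}
p^{-1}E\tr\Big(V\sum_h\rho_h\Pi^h\Big)^k\to M_k(\rho;m).
\end{equation}
Take $V_i=\min\{D_i,K\}$ and let $\rho$ be the Fourier coefficients of $f_\theta$. This gives convergence for the truncated matrix. By the rank inequality, truncation changes the expected distribution function by at most $P(D_1>K)$. Hence $\nu_\theta$ exists. The sum $M_k(\rho;m)$ is unchanged if $\rho$ is spread over a subgroup of $\Z$ or multiplied by $(-1)^h$, which gives the second claim.

The inverse of $H_\theta DH_\theta^\T$ is similar to $D^{-1}(H_\theta^\T H_\theta)^{-1}$, and $(H_\theta^\T H_\theta)^{-1}$ is the circulant with symbol $1/f_\theta$. Furthermore,
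\[
ED_1^{-d}=\frac1{(d-1)!}\int_0^\infty s^{d-1}Ee^{-sD_1}\,ds=\frac{\Gamma(1+dz)}{d!\,\Gamma(1-\beta)^{dz}}.
\]
By \eqref{trace} with $V=D^{-1}$, all negative moments converge. They are therefore uniformly integrable, so $\nu_\theta(\{0\})=0$ and \eqref{negmom} follows.
\end{proof}

For a law $\nu\ne\delta_0$ on $[0,\infty)$ and $s>0$ we write
\[
\ell_\nu(s)=\int\log(1+s\lambda)\,\nu(d\lambda),\qquad\psi_\nu(s)=\int\frac{s\lambda}{1+s\lambda}\,\nu(d\lambda),\qquad\chi_\nu=\psi_\nu^{-1}.
\]
Up to an elementary change of variables, $\chi_\nu$ is Voiculescu's $S$-transform. For $\nu=\nu_\theta$ we use the subscript $\theta$. The function $\chi_\theta$ is real analytic on $(0,1)$, and by Lemma \ref{nu} the product $\|\theta\|^2\chi_\theta$ depends only on the equivalence class of $\theta$.

The following proposition is proved in Section 3. The existence of such limits goes back to \cite{Male}, and for trivial filters \eqref{product} is a rewriting of \cite[Theorem 1.10]{BDG}. What we need is the product form.

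\begin{proposition}\label{factor}
Assume \eqref{model}--\eqref{invertible} and $p/n\to\gamma\in(0,\infty)$. Then the empirical spectral distribution of $a_n^{-2}\hat X\hat X^\T$ converges weakly, in probability, to the law $\mu=\mu_{\theta,c}$ determined by
\begin{equation}\label{product}
\chi_\mu(u)=\Big(\frac{\beta\kappa}{\gamma u}\Big)^{1/\beta}\chi_\theta(u)\,\chi_c(\gamma u),\qquad0<u<\min\{1,1/\gamma\}.
\end{equation}
\end{proposition}

Suppose now that the columns are independent, or more generally that $c$ is known. Then $\mu_{\theta,c}$ determines $\nu_\theta$, and hence the numbers $M_k(g;m(z))$. Consider $k=4$ and express the moments $m_d$ through cumulants. This produces one term for each partition of the four time points. A non-crossing partition gives a product of moments of the normalized function $1/f_\theta$. The only crossing partition gives
\begin{equation}\label{crossing}
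(m_2(z)-1)^2\sum_hg_h^4.
\end{equation}
Here $m_2(z)-1$ is the variance of $D_1^{-1}/ED_1^{-1}$. It is positive for $\alpha<2$, while $m_2(1)=1$.

For the filter \eqref{example} with $\phi_b(\zeta)=\sum_h\phi_{b,h}\zeta^h$, we have $g_h=-\vartheta\phi_{b,|h|}/(1+\vartheta^2)$ for $h\ne0$. The AR(1) filter corresponds to $\phi(\zeta)=\zeta$. Since $\sum_h\phi_{b,h}^4<\sum_h\phi_{b,h}^2=1$, the term \eqref{crossing} separates the two filters for every $\alpha\in(0,2)$.

This computation relied on the two functions $f_\theta$ having the same distribution. In general each moment is a single number which mixes many terms like \eqref{crossing}. The main task is to separate them, that is, to pass from the values $M_k(g;m(z))$ to the polynomials $M_k(g;\cdot)$. For $\alpha<1$ this is possible because the moments \eqref{md} grow so fast that a long walk spends almost all of its time at one site.

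\section{Proof of the theorem}

We proceed in four steps.
\begin{enumerate}[(i)]
\item We prove Proposition \ref{factor}.
\item We attach a formal power series to each filter, and show that an identity between these series which holds for \emph{all} sequences $m$ identifies the filters.
\item We show that it suffices to know the identity at the \emph{single} sequence $m(z)$. In cases (a) and (b) it may even contain an unknown convergent series.
\item We expand \eqref{product} at the right endpoint of its range and conclude.
\end{enumerate}

\medskip\noindent(i).
We use the adaptive interpolation method of Barbier and Macris \cite{BM}, with stable subordinators as interpolating variables.

\begin{proof}[Proof of Proposition \ref{factor}]
\emph{Truncation.} Fix $s>0$. For $Y\in\R^{p\times n}$ with singular values $\sigma_i(Y)$ and rows $Y_i$, put
\[
\Phi(Y)=p^{-1}\log\det(I+sYY^\T),\qquad[Y]=p^{-1}\sum_i\|Y_i\|^\delta\ \ge\ p^{-1}\sum_i\sigma_i(Y)^\delta .
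\]
The functional $[\cdot]$ is subadditive. The matrix $\left(\begin{smallmatrix}I&\sqrt sY\\-\sqrt sY^\T&I\end{smallmatrix}\right)$ has determinant $e^{p\Phi(Y)}$, and its inverse has norm at most one. Since $|\det(I+\Delta)|\le\prod_i(1+\sigma_i(\Delta))$, it follows that
\begin{equation}\label{lip}
|\Phi(Y)-\Phi(Y')|\le\frac2p\sum_i\log\big(1+\sqrt s\,\sigma_i(Y-Y')\big)\le\frac Cp\sum_i\sigma_i(Y-Y')^\delta.
\end{equation}
Let $Z=(Z_{it})\in\R^{p\times n}$ and $0<\eps\le1$. By Karamata's theorem,
\[
\frac n{a_n^2}EZ_{11}^2\1_{\{|Z_{11}|\le\eps a_n\}}\to\frac{\alpha\eps^{2-\alpha}}{2-\alpha},\qquad
\frac n{a_n^\delta}E|Z_{11}|^\delta\1_{\{|Z_{11}|>a_n/\eps\}}\to\frac{\alpha\eps^{\alpha-\delta}}{\alpha-\delta}.
\]
Hence $E[Z/a_n]\le C$, and $E[\hat X/a_n]\le C$ by \eqref{summable}. Moreover, the matrix $W$ with entries $a_n^{-1}Z_{it}\1_{\{\eps a_n<|Z_{it}|\le a_n/\eps\}}$ satisfies $E[Z/a_n-W]=o(1)$. In this proof $o(1)$ refers to the limit $n\to\infty$ followed by $\eps\to0$.

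Let $H_c$ be the $n\times n$ circulant of $c$. The shift of the array $(Z_{it})$ by $(k,j)$ differs from the cyclic shift of $Z$ in at most $|k|$ rows and $|j|$ columns. So $E[(\hat X-H_\theta ZH_c^\T)/a_n]\to0$ by \eqref{summable} and dominated convergence. Since $H_\theta$ and $H_c$ have bounded norms, \eqref{lip} gives
\[
E\big|\Phi(\hat X/a_n)-\Phi(H_\theta WH_c^\T)\big|=o(1).
\]
For fixed $\eps$, the variance of $\Phi(H_\theta WH_c^\T)$ is $O(1/p)$, by the first bound in \eqref{lip} and the Efron--Stein inequality. It is thus enough to show that its mean converges for each $s>0$. Indeed, $E[\hat X/a_n]\le C$ provides tightness and uniform integrability, and $\ell_\mu$ determines $\mu$.

\emph{Interpolation.} Let $W(\tau)$ arise from $W$ by keeping each entry independently with probability $\tau$. Let $U(x)$ and $V(y)$ be diagonal matrices of sizes $p$ and $n$, whose entries are independent driftless subordinators with L\'evy measure $\beta w^{-\beta-1}dw$. Then $U(x)$ has the law of $x^{1/\beta}D$. Put
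\[
R=\begin{pmatrix}\sqrt sH_\theta&0\\0&H_c\end{pmatrix},\qquad
\Xi=\begin{pmatrix}U(x)&W(\tau)\\-W(\tau)^\T&V(y)\end{pmatrix},\qquad G=R^\T(I+R\Xi R^\T)^{-1}R,
\]
and $F(\tau,x,y)=p^{-1}E\log\det(I+R\Xi R^\T)$. We want the limit of $F(1,0,0)$.

The symmetric part of $I+R\Xi R^\T$ is at least $I$. Hence $G$ has norm at most $C$ and a non-negative diagonal. Let $i$ and $t$ index the first and the second block. Conjugation with $\diag(I,-I)$ turns $G$ into $G^\T$, so $G_{ti}=-G_{it}$. Define
\[
q_1=p^{-1}\sum_iG_{ii}^\beta,\qquad q_2=n^{-1}\sum_tG_{tt}^\beta,\qquad Q_j=Eq_j.
\]
The $Q_j$ are bounded and continuous in $(\tau,x,y)$. Resampling one row of $W(\tau)$ or one subordinator changes $G$ by a matrix of rank at most two, and thus changes its diagonal by at most $C$ in $\ell^1$. Approximating $w^\beta$ by Lipschitz functions and applying the Efron--Stein inequality, we see that $\operatorname{Var}q_j\to0$ uniformly in $(\tau,x,y)$. This rank argument is as in Bordenave and Guionnet \cite{BG}.

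A jump of $U_i$ of size $w$ increases the log-determinant by $\log(1+wG_{ii})$, and
\[
\int_0^\infty\log(1+wr)\,\beta w^{-\beta-1}dw=\int_0^\infty\log(1+w^2r)\,\alpha w^{-\alpha-1}dw=\kappa r^\beta .
\]
Therefore $\partial_xF=\kappa Q_1$ and $\partial_yF=\kappa(n/p)Q_2$. Changing the entry $(i,t)$ of $W(\tau)$ from $0$ to $w$ increases the log-determinant by
\begin{equation}\label{increment}
\log\big((1-wG_{it})^2+w^2G_{ii}G_{tt}\big).
\end{equation}
This is at most $C|w|$ in absolute value, because the derivative in this entry is always bounded. Now $p\,\partial_\tau F$ is the sum over $(i,t)$ of the expectations of \eqref{increment}, where $w$ is an independent copy of $W_{11}$ and $G$ is computed with the entry set to zero. For fixed $\eps$ we have $P(W_{11}\ne0)=O(1/n)$. So using the unmodified $G$ changes $\partial_\tau F$ by $O(1/n)$. Since $\sum_{i,t}G_{it}^2\le Cp$, dropping $G_{it}$ changes it by $O(n^{-1/2})$. By \eqref{tail} we obtain, uniformly in $(\tau,x,y)$,
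\[
\partial_\tau F=\kappa E(q_1q_2)+o(1)=\kappa Q_1Q_2+o(1).
\]

The expected spectral distributions in Lemma \ref{nu} have bounded moments of every order in $(0,\beta)$. Hence $F(0,x,y)\to A(x)+B(y)/\gamma$ locally uniformly, where
\[
A(x)=\ell_\theta(sx^{1/\beta}),\qquad B(y)=\ell_c(y^{1/\beta}).
\]
At $\tau=0$ the symmetric matrix $G=((R^\T R)^{-1}+\Xi)^{-1}$ decreases in $x$ and $y$, so $A$ and $B$ are concave. As $B$ is also analytic, unbounded and of logarithmic growth, it is strictly concave. For $x>0$, the maximum $B^*(x)=\max_{y\ge0}(B(y)-\kappa xy)$ is therefore attained at a unique point $y^*(x)$. This point depends continuously on $x$, and $(B^*)'=-\kappa y^*$.

Let $x(r)$ and $y(r)$, $0\le r\le1$, start at zero and have continuous, non-negative and uniformly bounded derivatives. Differentiating $F(1-r,x(r),y(r))$ gives
\[
F(1,0,0)=A(x(1))+\frac{B(y(1))}\gamma-\kappa\int_0^1\Big(\frac{x'y'}\gamma+(x'-Q_2)\Big(Q_1-\frac{y'}\gamma\Big)\Big)dr+o(1).
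\]
We make two choices, both possible by Peano's theorem. If $x'=x_0>0$ is constant and $y'=\gamma Q_1$, then $F(1,0,0)\le A(x_0)+B^*(x_0)/\gamma+o(1)$. If $x'=Q_2+\eta$ with $\eta>0$ and $y'=y^*(x')$, then Jensen's inequality gives
\[
F(1,0,0)\ge\int_0^1\big(A(x')+B^*(x')/\gamma\big)\,dr-C\eta+o(1).
\]
Letting $\eta\to0$, we conclude that the limit $\mu$ exists and that
\begin{equation}\label{var}
\ell_\mu(s)=\min_{x>0}\big(\ell_\theta(sx^{1/\beta})+B^*(x)/\gamma\big).
\end{equation}
The minimum is attained since the expression tends to infinity at both ends. Let $x$ be a minimizer, $y=y^*(x)$ and $u=\beta\kappa xy/\gamma$. Stationarity in $x$ gives $\psi_\theta(sx^{1/\beta})=u$. Thus $y>0$, and stationarity in $y$ gives $\psi_c(y^{1/\beta})=\gamma u$. For this fixed $x$, the expression in \eqref{var} is a function of $s$ which touches $\ell_\mu$ from above, so $\psi_\mu(s)=u$. Altogether $s(xy)^{1/\beta}=\chi_\theta(u)\chi_c(\gamma u)$, which is \eqref{product}. This equation also forces $u\to\min\{1,1/\gamma\}$ as $s\to\infty$.
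\end{proof}

\medskip\noindent(ii).
For a filter $\theta$ with inverse autocorrelation function $g$, and a sequence $m$ with $m_1\ne0$, define the formal power series
\[
\Psi_\theta(x;m)=\sum_{k\ge1}M_k(g;m)x^k,\qquad\Lambda_\theta(t;m)=\log\frac{m_1\Psi_\theta^{-1}(t;m)}t,
\]
where $\Psi_\theta^{-1}$ is the compositional inverse. Equivalent filters have the same series. Also $\Lambda_\theta$ is invariant under $m_d\mapsto s^dm_d$, so we take $m_1=1$ unless stated otherwise.

Throughout (ii) and (iii) we fix two finite lists of filters of equal length. We say that they \emph{match} if they agree up to order and equivalence. Writing $\sumpm$ for the sum over the first list minus the sum over the second, we put
\[
\sumpm\Lambda_\theta(t;m)=\sum_{r\ge1}L_r(m)t^r.
\]
By Lagrange inversion, $[t^r]\Lambda_\theta=r^{-1}[x^r](\Psi_\theta/x)^{-r}$. Thus
\begin{equation}\label{lagrange}
[t^r]\Lambda_\theta=\sum_{s=1}^r(-1)^s\frac{(r+1)\cdots(r+s-1)}{s!}\sum_{\substack{k_1+\dots+k_s=r\\k_i\ge1}}\ \prod_{i=1}^sM_{k_i+1}(g;m).
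\end{equation}
In particular, $L_r$ is a polynomial in $m_2,\ldots,m_{r+1}$, and each of its monomials $\prod_im_{d_i}$ satisfies $\sum_i(d_i-1)\le r$.

\begin{proposition}\label{match}
If all the polynomials $L_r$ are constant, then the two lists match.
\end{proposition}

\begin{proof}
A \emph{configuration} of size $q$ is a tuple $F=(0,i_2,\ldots,i_q)$ of distinct integers, and $g_F=(g_{i-j})_{i,j\in F}$. We call a symmetric matrix $A$ \emph{connected} if the graph of its non-zero entries is connected. We put $Q_A(v)=\det(I-\diag(v)A)$. Up to sign, the coefficients of this polynomial are the principal minors of $A$. Let $n_g(A)$ be the number of configurations with $Q_{g_F}=Q_A$. We first show that
\begin{equation}\label{counts}
\sumpm n_g(A)=0
\end{equation}
for every connected matrix $A$ of size $N\ge2$ with unit diagonal.

\emph{Expansion in the number of sites.} Take $m_d=\eps\sum_{j=1}^Nv_j^d$ with $v\in(0,\infty)^N$ and $\eps>0$. Sorting the walks in \eqref{walks} by the number $q$ of visited sites gives $\Psi_\theta=\sum_q\eps^q\Psi_{\theta,q}$. By inclusion and exclusion,
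\begin{equation}\label{cluster}
\begin{split}
\Psi_{\theta,q}(x)&=\frac1{q!}\sum_{j_1,\ldots,j_q=1}^N\ \sum_{|F|=q}K(xv_{j_1},\ldots,xv_{j_q};g_F),\\
K(w;A')&=\sum_{J\subset\{1,\ldots,q\}}(-1)^{q-|J|}\tr\big((I-\diag(w_J)A'_J)^{-1}-I\big),
\end{split}
\end{equation}
where $A'_J$ is a principal submatrix. The term $\Psi_1(x)=\Psi_{\theta,1}(x)=\sum_jxv_j/(1-xv_j)$ does not depend on $\theta$.

Substitute $t=\eps\Psi_1(x)$ and write $\Psi_\theta^{-1}(t)=xe^{\xi_\theta}$. Then $\xi_\theta=\sum_{q\ge1}\eps^q\xi_{\theta,q}(x)$ solves
\[
\sum_{q\ge1}\eps^{q-1}\sum_{l\ge0}\frac{\xi_\theta^l}{l!}\,\mathcal D^l\Psi_{\theta,q}=\Psi_1,\qquad\mathcal D=x\frac d{dx}.
\]
Let $\mathcal R$ be the algebra generated by $1/\mathcal D\Psi_1$ and all $\mathcal D^l\Psi_{\theta,q}$ with $q<N$ and $\theta$ in either list. Solving recursively, we find that $\xi_{\theta,N-1}\mathcal D\Psi_1+\Psi_{\theta,N}\in\mathcal R$. Since $\Lambda_\theta-\xi_\theta$ does not depend on $\theta$, the hypothesis gives $\sumpm\xi_{\theta,N-1}=L_{N-1}\Psi_1^{N-1}$. Therefore
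\begin{equation}\label{lower}
\sumpm\Psi_{\theta,N}\in\mathcal R.
\end{equation}

\emph{Analytic continuation.} Let $\mathcal G_q$ be the closure of the set of all $g_F$ with $|F|=q$ and $g$ from either list. It is compact, and it is countable because $g_k\to0$. Consider the countably many polynomials
\begin{equation}\label{polys}
v\mapsto Q_{A'}(v_{j_1},\ldots,v_{j_q}),\qquad q\le N,\quad A'\in\mathcal G_q,\quad1\le j_1,\ldots,j_q\le N.
\end{equation}
For fixed $v$, let $\mathcal Z$ be the set of $x\in\C$ such that one of them vanishes at $xv$. This set is closed and countable and does not contain zero. In particular, $\C\setminus\mathcal Z$ is connected.

The product of $K(w;A')$ and $\prod_JQ_{A'_J}(w_J)$ is a polynomial in $w$ and the off-diagonal entries of $A'$. It vanishes whenever $A'$ is disconnected, because then no closed walk visits all sites. So each of its monomials contains the edges of a spanning tree. The sum over $F$ of the product of the $|g_{i-j}|$ along a given tree is at most $\|g\|_1^{q-1}$. Consequently, any subseries of \eqref{cluster} converges uniformly on bounded sets on which its denominators stay away from zero. Thus the $\Psi_{\theta,q}$ with $q\le N$ are holomorphic on $\C\setminus\mathcal Z$, and the identity behind \eqref{lower} persists there.

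\emph{Isolating a pole.} The polynomial $Q_A$ has degree one in each variable, and it is irreducible. Indeed, two factors would involve disjoint sets of variables, and comparing the coefficients of $v_iv_j$ would give $A_{ij}=0$ between these sets. A polynomial in \eqref{polys} has constant term one, and it either omits a variable or has degree one in each. So it is divisible by $Q_A$ only if it equals $Q_A$.

For small positive $v_2,\ldots,v_N$, the equation $Q_A(v)=0$ defines $v_1$ as a positive rational function of these variables. A polynomial which is not divisible by $Q_A$ vanishes only on a null subset of this graph. We can therefore choose $v\in(0,\infty)^N$ such that $Q_A(v)=0$, while no polynomial in \eqref{polys} other than $Q_A$ vanishes at $v$.

For this $v$, compactness shows that all $\Psi_{\theta,q}$ with $q<N$ are holomorphic at $x=1$. Since $\mathcal D\Psi_1(1)>0$, so is every element of $\mathcal R$. The same holds for the terms of $\Psi_{\theta,N}$ with a repeated index $j_l$. The remaining terms add up to $\sum_FK(xv;g_F)$.

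A matrix $A'$ with $Q_{A'}=Q_A$ satisfies $|A'_{ij}|=|A_{ij}|$, so it is connected. Only finitely many $F$ have $g_F$ near such a matrix, because $g_k\to0$. Hence $n_g(A)$ is finite, and the configurations with $Q_{g_F}\ne Q_A$ contribute a function holomorphic at $1$. We conclude that
\[
\Psi_{\theta,N}(x)-n_g(A)\tr(I-x\diag(v)A)^{-1}
\]
is holomorphic at $x=1$. The trace has a pole there, so \eqref{lower} implies \eqref{counts}.

\emph{Reconstruction.} Replace each $f_\theta$ by $f_\theta^*$, which does not change the $L_r$. Then each $g$ is either $\delta_0$ or has a support that generates $\Z$. Choose $g$ from the two lists with $\sum_kg_k^2$ maximal. If $g=\delta_0$, all sequences equal $\delta_0$ and we are done.

Otherwise, enumerate $\Z$, starting from $0$, so that $g_F$ is connected for every initial segment $F$. By \eqref{counts}, some $\tilde g$ in the opposite list satisfies $1\le n_{\tilde g}(g_F)<\infty$ for infinitely many of these $F$. K\"onig's lemma yields an injection $\varphi:\Z\to\Z$ with $\varphi(0)=0$ such that $(g_{k-l})$ and $(\tilde g_{\varphi(k)-\varphi(l)})$ have the same principal minors. In particular, their entries agree up to sign. For each $l$ we get
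\[
\sum_kg_k^2=\sum_k\tilde g_{\varphi(k)-\varphi(l)}^2\le\sum_k\tilde g_k^2\le\sum_kg_k^2.
\]
So the range of $\varphi$ is stable under adding elements of the support of $\tilde g$, and $\varphi$ is onto.

Isomorphisms of connected, locally finite Cayley graphs of $\Z$ are known to be affine \cite{Ry}, and we include a short argument. Choose $\eta>0$ such that $\Sigma=\{k:|g_k|\ge\eta\}$ generates $\Z$, and let $\tilde\Sigma=\{k:|\tilde g_k|\ge\eta\}$. Both sets are finite and symmetric, and $\varphi(l+\Sigma)=\varphi(l)+\tilde\Sigma$. Hence $\varphi(l)$ is the average of $\varphi$ over $l+\Sigma$. The integer valued function $\varphi(l+1)-\varphi(l)$ has the same mean value property. It is bounded, since $1$ is a sum of elements of $\Sigma$. By the maximum principle it is constant, so $\varphi=\pm\mathrm{id}$.

Thus $(g_{k-l})$ and $(\tilde g_{k-l})$ have the same principal minors. We use the classical sign argument, cf.\ \cite{ES}. The minor of a chordless cycle, together with the absolute values of the entries, determines the product of the entries along the cycle. So the signs $\tilde g_{k-l}/g_{k-l}$ multiply to one along chordless cycles, and hence along all cycles. Therefore $\tilde g_{k-l}=s_ks_lg_{k-l}$ for some signs $s_k$. The integers $k$ for which $s_{l+k}s_l$ does not depend on $l$ form a group containing the support of $g$. This group is $\Z$, so either $\tilde g_k=g_k$ for all $k$ or $\tilde g_k=(-1)^kg_k$ for all $k$. The two filters are equivalent. We delete them from the lists and repeat the argument.
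\end{proof}

\medskip\noindent(iii).
We write $\partial_d=\partial/\partial m_d$ for $d\ge2$. The first lemma transfers information from large $d$ to all $d$.

\begin{lemma}\label{poly}
For each $j\ge0$ there is a polynomial $P_j$, in $d$ and finitely many of the variables $m_2,m_3,\ldots$, such that $\partial_dL_{d-1+j}(m)=P_j(d;m)$ for all $d\ge2$.
\end{lemma}

\begin{proof}
It suffices to consider one filter. The derivative $\partial_dM_{d+j}$ is a sum over closed walks with a marked site which is visited $d$ times and whose weight is omitted. By cyclic symmetry, it equals $(d+j)/d$ times the sum over those walks that start at the marked site. Such a walk consists of $e\le j$ excursions, which make $j$ visits to other sites in total, and of $d-e$ loops of weight $g_0=1$. The loops can be placed in $\binom de$ ways. Hence
\[
\partial_dM_{d+j}=\frac{d+j}d\sum_{e=0}^j\binom deT_{e,j}(m)=:p_j(d;m),
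\]
where the polynomials $T_{e,j}$ do not depend on $d$. We have $p_0=1$, and $T_{0,j}=0$ for $j\ge1$. So each $p_j$ is a polynomial in $d$. Differentiating $\Psi_\theta(x)=t$ at $x=te^{\Lambda_\theta}$ gives
\[
\partial_d\Lambda_\theta=-t^{d-1}e^{(d-1)\Lambda_\theta}\,\frac{\sum_jp_j(d;m)x^j}{\Psi_\theta'(x)}.
\]
As $\Lambda_\theta$ has no constant term, the coefficient of $t^{d-1+j}$ has the required form.
\end{proof}

\begin{lemma}\label{remainder}
Let $z>2$, $J\in\N$ and $m=m(z)$. The absolute values of those terms of $L_r$ that contain no variable $m_d$ with $d>r+1-J$ add up to $O(m_{r+1}r^{-J(z-2)})$ as $r\to\infty$.
\end{lemma}

\begin{proof}
We use the following theorem of Bender \cite{Bender}. Let $b(x)=\sum_{k\ge1}b_kx^k$ be a formal series with $b_k>0$, $b_{r-1}=o(b_r)$ and $\sum_{k=J}^{r-J}b_kb_{r-k}=O(b_{r-J})$. If $h$ is analytic at zero, then
\[
[x^r]h(b(x))=\sum_{j<J}b_{r-j}\,[x^j]h'(b(x))+O(b_{r-J}).
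\]
Take $b_k=w_k/k!$, where $w_k=m_k$ or $w_k=m_{k+1}$. By Stirling's formula, $b_k\asymp C^kk^a(k!)^{z-2}$ for some $a\in\R$. Thus $b_kb_{r-k}\asymp b_rk^a\binom rk^{2-z}$ for $k\le r/2$, and $b_{r-J}\asymp b_rr^{-J(z-2)}$. Splitting the sum over $k$ at a large constant, we see that the hypotheses hold.

For $h(y)=e^{By}$ with $B>0$, the number $r![x^r]h(b(x))$ is the sum of $\prod_{S\in\pi}Bw_{|S|}$ over the partitions $\pi$ of $\{1,\ldots,r\}$. For $r>2J$, the main term in Bender's formula accounts exactly for the partitions with a block larger than $r-J$. Therefore
\begin{equation}\label{partitions}
\sum_{\pi:\ |S|\le r-J\text{ for all }S\in\pi}\ \prod_{S\in\pi}Bw_{|S|}=O\big(w_rr^{-J(z-2)}\big).
\end{equation}
Adding the partition with a single block extends this to $J=0$.

A walk in \eqref{walks} partitions the times according to the site visited. Since $|g_h|\le1$, summation along a spanning tree shows that the walks with a given partition $\pi$ have total absolute $g$-weight at most $\|g\|_1^{|\pi|}$. So \eqref{partitions} with $w_k=m_k$ gives, for every $J\ge0$,
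\begin{equation}\label{Mrem}
\sum\big|\text{terms of $M_k$ without $m_d$, $d>k-J$}\big|=O\big(m_kk^{-J(z-2)}\big).
\end{equation}
In particular, all terms of $M_k$ together are bounded by $Cm_k$.

Now consider \eqref{lagrange}. Its coefficients satisfy
\[
(r+1)\cdots(r+s-1)\le(2r)^{s-1}\le(2e)^{s-1}\frac{r!}{(r-s+1)!}\le(2e)^{s-1}\frac{r!}{k_1!\cdots k_s!}.
\]
So the summands with all $k_i\le r-J$ are bounded by \eqref{partitions} with $w_k=m_{k+1}$ and $B=2eC$. There are boundedly many other summands. In each of them some $k_i$ equals $r-j$ with $j<J$. Then $s\le j+1$, the coefficient is $O(r^j)$, and the other factors are bounded. By \eqref{Mrem}, the terms in question contribute $O(r^jm_{r+1-j}r^{-(J-j)(z-2)})$. This is the required bound, because Stirling's formula gives
\begin{equation}\label{ratio}
m_{r+1-j}/m_{r+1}\sim C_jr^{-j(z-1)}
\end{equation}
with constants $C_j>0$.
\end{proof}

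Let $\mathcal E$ be the set of $\alpha\in(0,2)$ for which the numbers $m_d(2/\alpha)$, $d\ge2$, are algebraically dependent over $\Q$.

\begin{proposition}\label{transfer}
Suppose that the two lists do not match.
\begin{enumerate}[\upshape(a)]
\item If $z>2$ is irrational, there are no constants $C,\eta>0$ such that $|L_r(m(z))|\le C^r(r!)^{z-1-\eta}$ for all $r$. In particular, $\sum_rL_r(m(z))t^r$ has radius of convergence zero.
\item This radius of convergence is zero for almost every $z>1$.
\item The set $\mathcal E$ is countable. If $\alpha\notin\mathcal E$ and all filters are of ARMA type, then $L_r(m(z))\ne0$ for some $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a). Assume that such a bound holds, and evaluate all polynomials at $m=m(z)$. Call a sequence \emph{negligible} if it is $O(m_{r+1}r^{-K})$ for every $K$. Then $(L_r)$ is negligible. We claim the following for every partial derivative $\partial$ in $m_2,m_3,\ldots$ of any order $N\ge0$:
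\begin{equation}\label{step}
(\partial L_r)_r\text{ is negligible}\quad\Longrightarrow\quad\partial_d\partial L_r=0\text{ for all }d\ge2,\ r\ge1.
\end{equation}
Granting this, induction on $N$ shows that all derivatives of $L_r$ of positive order vanish at $m(z)$. So every $L_r$ is constant, which contradicts Proposition \ref{match}.

To prove \eqref{step}, fix $J$. For $r>2J$, a monomial of $L_r$ has at most one factor $m_d$ with $d>r+1-J$, counted with multiplicity. Applying $\partial$ multiplies the value of a monomial by $O(r^N)$. Hence Lemma \ref{remainder} gives
\[
\partial L_r=\sum_{j<J}m_{r+1-j}\,\partial_{r+1-j}\partial L_r+O\big(m_{r+1}r^{N-J(z-2)}\big).
\]
By Lemma \ref{poly}, $\tilde P_j(d)=\partial_d\partial L_{d-1+j}$ is a polynomial in $d\ge2$. Since $(\partial L_r)$ is negligible,
\begin{equation}\label{separate}
\sum_{j<J}\tilde P_j(r+1-j)\,\frac{m_{r+1-j}}{m_{r+1}}=O\big(r^{N-J(z-2)}\big).
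\end{equation}
By \eqref{ratio}, a summand with $\tilde P_j\ne0$ is asymptotic to a non-zero multiple of $r^{\deg\tilde P_j-j(z-1)}$. As $z$ is irrational, these exponents are distinct, so the largest summand cannot be cancelled. If $\tilde P_{j_0}\ne0$, the left side of \eqref{separate} is thus at least of order $r^{-j_0(z-1)}$ for every $J>j_0$. This is impossible for large $J$, since $z>2$. Hence all $\tilde P_j$ vanish. As $L_r$ does not contain $m_d$ for $d>r+1$, this proves \eqref{step}.

(b). The function $z\mapsto L_r(m(z))$ is holomorphic for $\Re z>1$. On compact subsets of this half plane, $|\Gamma(1+dz)|\le\Gamma(1+d\Re z)$ gives $|m_d(z)|\le C^d(d!)^{\Re z-1}$. From \eqref{walks} and then \eqref{lagrange} we obtain
\[
|M_k(g;m(z))|\le C^k(k!)^{\Re z-1},\qquad|L_r(m(z))|\le C^r(r!)^{\Re z-1}.
\]
If (b) fails, there is a compact set $K\subset(1,\infty)$ of positive measure on which $|L_r(m(z))|\le C^r$ for all $r$. Choose an irrational $z_0>2$ outside $K$. Choose an open disc $\Omega\supset K\cup\{z_0\}$ whose closure lies in the half plane. For large $C$, the subharmonic functions
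\[
h_r(z)=\log|L_r(m(z))|-(\Re z-1)\log r!-r\log C
\]
are non-positive on $\overline\Omega$ and at most $-(\min K-1)\log r!$ on $K$. The set $\Omega\setminus K$ is connected and $K$ is not polar. So $K$ has positive harmonic measure in $\Omega\setminus K$ as seen from $z_0$. The two-constant theorem \cite[Section 4.3]{Ransford} bounds $h_r(z_0)$ by the average of these two bounds with respect to harmonic measure. Thus $h_r(z_0)\le-\eta\log r!$ for some $\eta>0$ and all $r$, which contradicts (a).

(c). For countability it suffices to show that the meromorphic functions $m_d(\cdot)$, $d\ge2$, are algebraically independent. Otherwise, take a shortest relation $\sum_iR_iu_i=0$ between distinct monomials $u_i$ in them, with non-zero rational functions $R_i$. Each quotient $u_i(z+1)/u_i(z)$ is rational. Divide the relation by $R_1u_1$ and subtract it from its translate by one. By minimality, $h=R_2u_2/(R_1u_1)$ has period one. Let $d$ be the largest index occurring in $u_2/u_1$. For all large integers $j$, the function $h$ has a zero or a pole at $-1/d-j$, but neither at $-1/d+j$. This is a contradiction.

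For an ARMA filter, $g_k$ is for all large $k$ a fixed finite linear combination of terms $k^a\zeta^k$ with $a\in\N_0$ and $|\zeta|<1$. In \eqref{walks}, order the visited sites and sum over the gaps between them, treating the finitely many small values of each gap separately. Every gap is crossed by the walk, so only convergent geometric series and their derivatives occur. Hence the coefficients of all $L_r$ lie in one finitely generated field $\mathbb K$.

Let $\alpha\notin\mathcal E$, and adjoin $m_2(z),m_3(z),\ldots$ to $\mathbb K$ one at a time. These numbers are algebraically independent over $\Q$, and $\mathbb K$ has finite transcendence degree. So all but finitely many steps raise the transcendence degree. Thus there is $d_0$ such that the $m_d(z)$ with $d>d_0$ are algebraically independent over $\mathbb K(m_2(z),\ldots,m_{d_0}(z))$.

If $\partial L_r(m(z))=0$ for all $r$, it follows that $\partial_d\partial L_r(m(z))=0$ for all $r$ and all $d>d_0$. By Lemma \ref{poly} this extends to all $d\ge2$. So if all $L_r(m(z))$ were zero, induction as in (a) would show that all $L_r$ are constant. This contradicts Proposition \ref{match}.
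\end{proof}

\medskip\noindent(iv).
It remains to combine the three steps.

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{factor}, $\mu_{\theta,c}=\mu_{\tilde\theta,\tilde c}$ holds if and only if
\begin{equation}\label{equal}
\chi_\theta(u)\chi_c(\gamma u)=\chi_{\tilde\theta}(u)\chi_{\tilde c}(\gamma u),\qquad0<u<\min\{1,1/\gamma\}.
\end{equation}
Equivalent models satisfy \eqref{equal}, because $\|\theta\|^2\chi_\theta$ depends only on the class of $\theta$.

Conversely, assume \eqref{equal}. The null set in case (b) is the union of the exceptional sets of Proposition \ref{transfer}(b), transported by $\alpha=2/z$, over those of the pairs of lists $(\theta;\tilde\theta)$, $(c;\tilde c)$ and $(\theta,c;\tilde\theta,\tilde c)$ that do not match. For $x<0$ we have
\[
\psi_\theta(-b_\theta/x)-1=\int\frac{x(b_\theta\lambda)^{-1}}{1-x(b_\theta\lambda)^{-1}}\,\nu_\theta(d\lambda).
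\]
By \eqref{negmom}, this function extends smoothly to $x=0$. It has derivative one there, and its Taylor series is $\Psi_\theta(x;m(z))$. Inverting it, we see that
\begin{equation}\label{taylor}
t\mapsto\log\frac{-b_\theta}{t\,\chi_\theta(1+t)},\quad-1<t<0,\qquad\text{has the Taylor series }\Lambda_\theta(t;m(z))\text{ at }0.
\end{equation}

If $\gamma=1$, then \eqref{equal} and \eqref{taylor} give $\Lambda_\theta+\Lambda_c=\Lambda_{\tilde\theta}+\Lambda_{\tilde c}$ at $m(z)$. By Proposition \ref{transfer}, the lists $(\theta,c)$ and $(\tilde\theta,\tilde c)$ match in all three cases.

If $\gamma<1$, then $\Lambda_\theta-\Lambda_{\tilde\theta}$ at $m(z)$ is, up to a constant, the Taylor series of
\[
t\mapsto\log\chi_c(\gamma+\gamma t)-\log\chi_{\tilde c}(\gamma+\gamma t).
\]
This function is analytic at $t=0$, because $\gamma$ is an interior point of $(0,1)$. So the series has a positive radius of convergence, and Proposition \ref{transfer} gives $\theta\sim\tilde\theta$ in cases (a) and (b). If $\gamma>1$, the same argument at $\gamma u=1$ gives $c\sim\tilde c$. In case (c) with $\gamma\ne1$, one of these two equivalences holds by assumption.

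Once one equivalence is known, \eqref{equal} shows that the two remaining functions $\chi$ are proportional on an interval, and hence on $(0,1)$. Their series $\Lambda$ then coincide at $m(z)$, and Proposition \ref{transfer} gives the other equivalence. Finally, for every $\gamma$, inserting the equivalences into \eqref{equal} yields $\|\theta\|\|c\|=\|\tilde\theta\|\|\tilde c\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMP} M.~Banna, F.~Merlev\`ede, and M.~Peligrad. On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \emph{Stochastic Process. Appl.}, 125:2700--2726, 2015.

\bibitem{BM} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 174:1133--1185, 2019.

\bibitem{BCHJ} B.~Basrak, Y.~Cho, J.~Heiny, and P.~Jung. Extreme eigenvalue statistics of $m$-dependent heavy-tailed matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57, 2021. arXiv:1910.08511.

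\bibitem{BDG} S.~Belinschi, A.~Dembo, and A.~Guionnet. Spectral measure of heavy tailed band and covariance random matrices. \emph{Comm. Math. Phys.}, 289:1023--1055, 2009.

\bibitem{BAG} G.~Ben~Arous and A.~Guionnet. The spectrum of heavy tailed random matrices. \emph{Comm. Math. Phys.}, 278:715--751, 2008.

\bibitem{Bender} E.~A. Bender. An asymptotic expansion for the coefficients of some formal power series. \emph{J. London Math. Soc. (2)}, 9:451--458, 1975.

\bibitem{BG} C.~Bordenave and A.~Guionnet. Localization and delocalization of eigenvectors for heavy-tailed random matrices. \emph{Probab. Theory Related Fields}, 157:885--953, 2013.

\bibitem{DHMX} R.~A. Davis, J.~Heiny, T.~Mikosch, and X.~Xie. Extreme value analysis for the sample autocovariance matrices of heavy-tailed multivariate time series. \emph{Extremes}, 19:517--547, 2016.

\bibitem{DMP} R.~A. Davis, T.~Mikosch, and O.~Pfaffel. Asymptotic theory for the sample covariance matrix of a heavy-tailed multivariate time series. \emph{Stochastic Process. Appl.}, 126:767--799, 2016.

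\bibitem{ES} G.~M. Engel and H.~Schneider. Matrices diagonally similar to a symmetric matrix. \emph{Linear Algebra Appl.}, 29:131--138, 1980.

\bibitem{HLN} W.~Hachem, P.~Loubaton, and J.~Najim. The empirical eigenvalue distribution of a Gram matrix: from independence to stationarity. \emph{Markov Process. Related Fields}, 11:629--648, 2005.

\bibitem{HM} J.~Heiny and T.~Mikosch. Large sample autocovariance matrices of linear processes with heavy tails. \emph{Stochastic Process. Appl.}, 141, 2021. arXiv:2001.05056.

\bibitem{Male} C.~Male. The limiting distributions of large heavy Wigner and arbitrary random matrices. \emph{J. Funct. Anal.}, 272:1--46, 2017. arXiv:1209.2366.

\bibitem{Pfaffel} O.~Pfaffel. On the spectral norm of large heavy-tailed random matrices with strongly dependent rows and columns. arXiv:1211.7221, 2012.

\bibitem{Ransford} T.~Ransford. \emph{Potential theory in the complex plane}. Cambridge University Press, Cambridge, 1995.

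\bibitem{Resnick} S.~I. Resnick. \emph{Extreme values, regular variation and point processes}. Springer, New York, 2008.

\bibitem{Ry} A.~A. Ryabchenko. Isomorphisms of Cayley graphs of a free abelian group. \emph{Siberian Math. J.}, 48:919--922, 2007.

\end{thebibliography}

\end{document}
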